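\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\tref}{t_{\mathrm{ref}}}
\newcommand{\hKS}{h_{\mathrm{KS}}}
\newcommand{\dKY}{d_{\mathrm{KY}}}

\begin{document}

\title{Microscopic Information Loss and Macroscopic Chaos in Open Reactive Lattice Gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reactive lattice gas has only a few molecules per site however large it is, yet its macroscopic limit is a reaction--diffusion equation that can be chaotic. We study the stationary two-time mutual information of the complete microscopic configuration, in any dimension, for bounded on-site reaction rates with inflow and outflow of every species. The number of sites $V$ tends to infinity along any sequence on which the stationary law of the density converges. We prove that, when this limit precedes the long-time limit, the information lost per unit time equals the mean sum of the positive Lyapunov exponents of the reaction--diffusion equation. At every positive time, the remaining information is at most $(\dKY/2+o(1))\ln V$, where $\dKY$ is the Kaplan--Yorke dimension. If the limiting measure is carried by a hyperbolic attractor, we also prove Pesin's identity, so that the loss rate is the Kolmogorov--Sinai entropy.
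\end{abstract}

\maketitle

{\it Introduction.---}
Chemical chaos is a property of macroscopic equations, while the underlying molecular dynamics is random whether or not those equations are chaotic. Matsumoto and Sasa~\cite{MS} proposed a quantity that connects the two levels. For a well-stirred reactor, they argued from a Gaussian approximation that the two-time mutual information decreases at the sum of the positive Lyapunov exponents. Assuming Pesin's identity~\cite{ER}, they identified this rate with the Kolmogorov--Sinai (KS) entropy. They also suggested studying the rate in lattice gases, where discreteness survives the macroscopic limit.

The lattice gas poses a different problem. The state of a well-stirred reactor is the list of its macroscopic variables. The state of a lattice gas records every occupation number, and almost all of this record is invisible macroscopically. Its mutual information could be of order $V$, the number of sites, whereas the KS entropy is of order one. Can the macroscopic KS entropy be read from the microscopic process without any coarse graining?

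Several lines of work bear on this question. Reaction--diffusion equations were derived from particle systems in Refs.~\cite{DFL,BDPP}, and their chaos has been observed in lattice-gas simulations~\cite{WuKapral,Boon}. The path entropy of a lattice gas~\cite{GD} and its damage-spreading exponent~\cite{BR} measure microscopic randomness and instability. Mutual information between spatial regions was computed within fluctuating hydrodynamics in Ref.~\cite{KS}. For reaction--diffusion models with exclusion, the relative entropy with respect to a product measure was bounded by $O(1)$, $O(\ln L)$, and $O(L^{d-2})$ in dimensions $d=1$, $d=2$, and $d\geq3$, where $L$ is the side length~\cite{JM,GJMM}. Size-independent divergence bounds are known for randomly permuted independent variables~\cite{HNW}. The present problem needs a size-independent bound for interacting molecules started from individual configurations.

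In this Letter, we answer the question for open lattice gases with bounded reaction rates. The loss rate is the mean sum of the positive Lyapunov exponents of the reaction--diffusion equation, with no hypothesis on its dynamics. The information present at a positive time is at most logarithmic in $V$. When the stationary state concentrates on a hyperbolic attractor, the rate equals the KS entropy. No Gaussian approximation is used.

The mechanism has two parts. Diffusion allows two configurations with nearly the same macroscopic future to be coupled so that they differ in $O(\sqrt V)$ molecules. These molecules can then be hidden, at bounded cost in relative entropy, among those that have just entered from the reservoirs. Microscopic details thus contribute a bounded amount of information, and macroscopic stretching determines the rest.

{\it Setup.---}
Consider the $V=L^d$ sites of the lattice of spacing $1/L$ in the unit torus $\mathbb T^d$, with $d\geq1$. A configuration $\eta$ assigns to each site $x$ a vector $\eta(x)\in\mathbb Z_{\geq0}^N$ of molecule numbers. The dynamics consists of the following transitions.
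\begin{itemize}
\item A molecule of species $i$ jumps to each neighboring site at rate $D_iL^2>0$.
\item Species $i$ enters at rate $k_i^+>0$ per site and leaves at rate $k_i^->0$ per molecule.
\item Each of finitely many reactions $r$ changes $\eta(x)$ to $\eta(x)+\nu_r$ at rate $c_r(\eta(x))$. The function $c_r$ is bounded, and $c_r(n)=0$ if $n+\nu_r$ has a negative entry.
\end{itemize}
All parameters are independent of $L$. Mass-action rates capped at an arbitrarily large constant are included. We write $P_t\eta$ for the law of $\eta_t$ started from $\eta$, $\E_\eta$ for the corresponding expectation, and $|\cdot|$ for the $\ell^1$ norm. The number $|\eta_t|$ decreases at rate at least $\min_i k_i^-|\eta_t|$ and makes bounded upward jumps at rate $O(V)$. The chain is irreducible, so it has a unique stationary law, and for every $p\geq1$,
\begin{equation}
\sup_t\E_\eta|\eta_t|^p\leq C_p(V+|\eta|)^p,\qquad \E_{\rm ss}|\eta|^p\leq C_pV^p.
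\label{eq:mass}
\end{equation}
Constants $C$ may change from line to line and never depend on $L$.

Let $c=\sum_r\nu_rc_r$, and let $f(\rho)$ be the mean of $c(n)$ when the $n_i$ are independent Poisson variables with means $\rho_i$. Then $\partial_if(\rho)=\E[c(n+e_i)-c(n)]$, and all derivatives of $f$ are bounded. With $D$ and $k^-$ read as diagonal matrices, the macroscopic equation is
\begin{equation}
\partial_t\rho=D\Delta\rho+k^+-k^-\rho+f(\rho).
\label{eq:pde}
\end{equation}
Let $\|\cdot\|$ be the norm of the Sobolev space $\sH=H^{-d-1}(\mathbb T^d;\mathbb R^N)$, and let $\|\cdot\|_+$ be that of $H^{-d}$. We identify a lattice function $\xi$ with $\sum_x\xi(x)\delta_x$, so that $\|\xi\|\leq\|\xi\|_+\leq C|\xi|$. Let $\cM\subset\sH$ be the set of nonnegative finite measures. Its bounded closed subsets are compact. We denote the solution map of Eq.~\eqref{eq:pde} on $\cM$ by $\Phi_t$. The global attractor $\cA$ consists of the values of bounded nonnegative solutions defined for all real times.

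The macroscopic limit takes the following form, which is of the type established in Refs.~\cite{DFL,BDPP}. A proof for our model is in the End Matter. As $L\to\infty$,
\begin{equation}
\eta_0/V\to\rho\in\cM\quad\Longrightarrow\quad \E\|\eta_t/V-\Phi_t\rho\|\to0
\label{eq:hydro}
\end{equation}
for deterministic $\eta_0$. The stationary laws of $\eta/V$ are tight, and each limit point is an invariant probability measure on $\cA$. We fix a sequence of sizes along which they converge, and call the limit $\mu$. Limits of stationary quantities are taken along this sequence.

Let $M_t(\rho)$ be the solution operator of the linearization of Eq.~\eqref{eq:pde} along the orbit of $\rho\in\cA$. We use these standard consequences of parabolic smoothing~\cite{Temam}. The set $\cA$ is compact in every space $C^m$. The operator $M_t(\rho)$ is norm continuous in $\rho$ and has norm at most $Ce^{Ct}$ on $\sH$ and on $H^{-d}$. For $1\leq t\leq2$, it maps $\sH$ into every $C^m$ with uniformly bounded norm.

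Let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of $M_t(\rho)$ on $\sH$. For $\mu$-almost every $\rho$, the subadditive ergodic theorem~\cite{Kingman} defines Lyapunov exponents $\lambda_i\geq-\infty$ by $\lambda_1+\cdots+\lambda_p=\lim t^{-1}\ln(\sigma_1\cdots\sigma_p)$. For $a\geq0$, set
\begin{equation}
h_a=\int\sum_i(\lambda_i+a)^+\,d\mu,\qquad \dKY=\inf_{a>0}\frac{h_a}{a}.
\end{equation}
Thus $h_0$ is the mean sum of the positive exponents. For ergodic $\mu$, $\dKY$ is the usual Kaplan--Yorke dimension $j+(\lambda_1+\cdots+\lambda_j)/|\lambda_{j+1}|$, where $j$ is the last index with a nonnegative partial sum.

The function $S_a(t,\rho)=\sum_i\ln^+(e^{at}\sigma_i)=\max_{p\geq0}\ln(e^{pat}\sigma_1\cdots\sigma_p)$ is subadditive along orbits. By smoothing and submultiplicativity, there is $p_a$ such that $e^{pat}\sigma_1\cdots\sigma_p\leq1$ for all $p\geq p_a$ and $t\geq1$. Hence $S_a$ is continuous in $\rho$, and
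\begin{equation}
h_a=\lim_{t\to\infty}\frac1t\int S_a(t,\rho)\,d\mu=\inf_{t\geq1}\frac1t\int S_a(t,\rho)\,d\mu<\infty.
\label{eq:sub}
\end{equation}

{\it Key Quantity.---}
For the stationary process, let $I^{(V)}(t)=I(\eta_0;\eta_t)$ be the mutual information of the complete configurations. It is finite by Eq.~\eqref{eq:mass} and nonincreasing by data processing. Following Ref.~\cite{MS}, we fix $\tref>0$ and consider, for $t\geq\tref$,
\begin{equation}
\Delta I^{(V)}(t)\equiv I^{(V)}(\tref)-I^{(V)}(t)=I(\eta_{t-\tref};\eta_t\mid\eta_0).
\label{eq:loss}
\end{equation}
Both expressions equal $H(\eta_t|\eta_0)-H(\eta_t|\eta_{t-\tref})$, by stationarity and the Markov property. This quantity is unchanged by any relabeling of the states. In particular, its definition does not single out the macroscopic variables.

{\it Main Result.---}
The following statements hold for every lattice gas defined above, every limit measure $\mu$, and every $\tref>0$.

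\medskip\noindent{\bf Theorem 1.}
{\it There is $C$ such that, for every $t\geq\tref$,
\begin{equation}
\liminf_{V\to\infty}\Delta I^{(V)}(t)\geq h_0t-C.
\label{eq:lower}
\end{equation}
For every $\gamma>0$, there are $C_\gamma$ and $V_\gamma$ such that, for all $V\geq V_\gamma$ in the chosen sequence and all $t\geq\tref$,
\begin{equation}
\Delta I^{(V)}(t)\leq(h_0+\gamma)t+C_\gamma.
\label{eq:upper}
\end{equation}
Consequently,}
\begin{equation}
\lim_{t\to\infty}\liminf_{V\to\infty}\frac{\Delta I^{(V)}(t)}{t-\tref}
=\lim_{t\to\infty}\limsup_{V\to\infty}\frac{\Delta I^{(V)}(t)}{t-\tref}=h_0.
\label{eq:rate}
\end{equation}

\noindent{\bf Theorem 2.}
{\it The information remaining at time $\tref$ satisfies}
\begin{equation}
\limsup_{V\to\infty}\frac{I^{(V)}(\tref)}{\ln V}\leq\frac{\dKY}{2}.
\label{eq:amount}
\end{equation}

We call a compact invariant set $\Gamma\subset\cA$ a \emph{hyperbolic attractor} if two conditions hold. First, it uniformly attracts a neighborhood of itself in $\cM$. Second, there are projections $\Pi(\rho)$ on $\sH$, norm continuous in $\rho\in\Gamma$, and constants $C_0\geq1$ and $\chi>0$, such that $M_t(\rho)\Pi(\rho)=\Pi(\Phi_t\rho)M_t(\rho)$ and
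\begin{equation}
\|M_t\Pi v\|\geq C_0^{-1}e^{\chi t}\|\Pi v\|,\qquad
\|M_t(1-\Pi)v\|\leq C_0\|(1-\Pi)v\|\qquad(t\geq0).
\label{eq:hyp}
\end{equation}
For a uniformly hyperbolic flow, $1-\Pi$ projects onto the flow and stable directions.

\medskip\noindent{\bf Theorem 3.}
{\it The KS entropy $\hKS$ of $(\Phi_1,\mu)$ is at most $h_0$. If $\mu(\Gamma)=1$ for a hyperbolic attractor $\Gamma$, then the rate in Eq.~\eqref{eq:rate} is}
\begin{equation}
h_0=\hKS.
\label{eq:pesin}
\end{equation}

The first statement of Theorem~3 is Ruelle's inequality, which is known in infinite dimensions~\cite{Thieullen}. The second is a counterpart, for interacting particles, of results on zero-noise limits in finite dimensions~\cite{Kifer,CY}.

The proofs rest on four estimates, derived in the End Matter. To state them, let $\theta=4/5$ and $\delta_j=\delta_*/j^2$ for $j\geq1$, where $\delta_*\leq\min(1,\tref)/4$ is a sufficiently small constant. The times $u_j=\sum_{i>j}\delta_i$ decrease to zero from $u_0\leq\min(1,\tref)/2$. We associate with a configuration its mean future densities,
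\begin{equation}
\Psi(\eta)=(\Psi_j(\eta))_{j\geq0},\qquad \Psi_j(\eta)=\E_\eta\eta_{u_j}/V,\qquad
\|\psi\|_*=\sum_{j\geq0}\theta^{j/2}\|\psi_j\|,
\end{equation}
and we put
\begin{equation}
\ell(\eta,\eta')=\|\Psi(\eta)-\Psi(\eta')\|_*+V^{-1}(V+|\eta|+|\eta'|)^{1/2}.
\end{equation}

The first estimate is concentration. For $p\geq2$,
\begin{equation}
\bigl(\E_\eta\|\eta_t-\E_\eta\eta_t\|_+^p\bigr)^{1/p}\leq C_pe^{C_pt}(V+|\eta|)^{1/2}.
\label{eq:conc}
\end{equation}
The second is a log-Harnack inequality in the sense of Ref.~\cite{Wang}, with a constant of order $1/V$. For all configurations and all $t\geq u_0$,
\begin{equation}
\KL(P_t\eta'\,\|\,P_t\eta)\leq C|\eta-\eta'|^2/V,
\label{eq:harnack}
\end{equation}
where $\KL$ is the relative entropy. The third states that $P_{u_0}\eta$ and $P_{u_0}\eta'$ can be coupled so that
\begin{equation}
\bigl(\E|\eta_{u_0}-\eta'_{u_0}|^2\bigr)^{1/2}\leq CV\ell(\eta,\eta').
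\label{eq:couple}
\end{equation}
The fourth concerns the \emph{basic coupling}, in which two copies share their noise. It satisfies $\E|\eta_t'-\eta_t|\leq e^{Ct}|\eta'-\eta|$. For every $t$ and $\gamma>0$, there are $\varepsilon>0$ and $C_{t,\gamma}$ such that
\begin{equation}
\E\|\eta'_t-\eta_t-M_t(\rho)(\eta'-\eta)\|\leq\gamma|\eta'-\eta|+C_{t,\gamma}
\label{eq:response}
\end{equation}
whenever $\rho\in\cA$, $\|\eta/V-\rho\|\leq\varepsilon$, and $|\eta'-\eta|\leq\varepsilon V$.

We first prove Eq.~\eqref{eq:lower}. We may assume $t\geq2$. Take deterministic initial states with $\eta_0/V\to\rho\in\cA$. Let $\sigma_1,\ldots,\sigma_p$ be the singular values of $M_t(\rho)$ that exceed one, so that $p\leq p_0$. Choose orthonormal families $v_i$ and $w_i$ with $M_t(\rho)v_i=\sigma_iw_i$, and define
\[
J(\xi)=\bigl(\lfloor V^{-1/2}(\xi,w_i)_{\sH}\rfloor\bigr)_{i\leq p}\in\mathbb Z^p.
\]
Let $\Theta$ be uniform on $[0,1]^p$, and put $g=g_0+\sum_i\Theta_iM_1(\rho)v_i$. By smoothing, a fixed constant vector $g_0$ makes $0\leq g\leq C$. Given $\Theta$, let $\iota$ have independent Poisson entries with means $V^{-1/2}g(x)$. We take $(\Theta,\iota)$ independent of the process. Then $\E|\iota|^2\leq CV$, and $\|V^{-1/2}\iota-g\|\to0$ in probability.

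Start a second copy at time $1$ from $\eta'_1=\eta_1+\iota$, using the basic coupling. Equations~\eqref{eq:hydro} and \eqref{eq:response} give
\[
V^{-1/2}(\eta'_t-\eta_t)-M_{t-1}(\Phi_1\rho)g_0-\sum_i\Theta_i\sigma_iw_i\to0
\]
in probability. Outside an event of probability $o(1)$, the equation $J(\eta'_t)=z$ therefore confines each $\Theta_i$ to an interval of length $3/\sigma_i$ determined by $z$ and $\eta_t$. Since $\Theta$ is independent of $\eta_t$,
\[
\max_z\Prob(J(\eta'_t)=z)\leq3^pe^{-S_0(t,\rho)}+o(1).
\]
By convexity and Eq.~\eqref{eq:harnack}, the relative entropy of $J(\eta_t)$ with respect to $J(\eta'_t)$ is at most $C\E|\iota|^2/V\leq C$. Entropy is cross entropy minus relative entropy, so
\begin{equation}
H(J(\eta_t))\geq S_0(t,\rho)-C-o(1),
\label{eq:J}
\end{equation}
with $C$ independent of $t$ and $\rho$. By Eqs.~\eqref{eq:mass} and \eqref{eq:conc}, $J(\eta_t)$ differs from a function of $\eta_{t-\tref}$ by an integer vector with bounded second moment. Thus $H(J(\eta_t)|\eta_{t-\tref})\leq C$, and $I(\eta_{t-\tref};\eta_t)\geq S_0(t,\rho)-C-o(1)$. We average over the stationary $\eta_0$ using Skorokhod's representation and Fatou's lemma. Equations~\eqref{eq:sub} and \eqref{eq:loss} then yield Eq.~\eqref{eq:lower}.

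For the upper bounds, we combine the covering method for Lyapunov dimension~\cite{Ledrappier,Temam} with the covering bound on mutual information~\cite{YB}. A \emph{description of accuracy $\varepsilon$ at time $t$} is a discrete random variable $O$, determined by the stationary process up to time $t$, with the following property. Any two values $\eta,\eta'$ of $\eta_t$ compatible with the same value of $O$ satisfy $\|\Psi(\eta)-\Psi(\eta')\|_*\leq\varepsilon$. Let $\eta^*=\eta^*(O)$ be a compatible configuration with the fewest molecules.

Equations~\eqref{eq:harnack} and \eqref{eq:couple} and convexity imply $\KL(P_{\tref}\eta\|P_{\tref}\eta')\leq CV\ell(\eta,\eta')^2$. Therefore
\begin{equation}
I(\eta_t;\eta_{t+\tref}\mid O)\leq\E\,\KL(P_{\tref}\eta_t\|P_{\tref}\eta^*)\leq C(1+V\varepsilon^2).
\label{eq:suff}
\end{equation}
A description of accuracy $O(V^{-1/2})$ thus misses only a bounded amount of information about the future.

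In the End Matter, we also prove the following refinement property. Given $a\geq0$ and $\gamma>0$, there are $T$, $A\geq1$, and $\varepsilon_0\in(0,1]$ such that the next statement holds for all large $V$ and all $\varepsilon\in[AV^{-1/2},\varepsilon_0]$. Every description $O$ of accuracy $\varepsilon$ at a time $t$ extends to a description $O'$ of accuracy $e^{-aT}\varepsilon$ at time $t+T$, which determines $O$ and satisfies
\begin{equation}
H(O'\mid O)\leq(h_a+\gamma)T.
\label{eq:refine}
\end{equation}

Apply this $n$ times with $a=0$ and $\varepsilon=AV^{-1/2}$, starting from $O_0=\eta_0$. Equations~\eqref{eq:loss} and \eqref{eq:suff} give
\[
\Delta I^{(V)}(nT+\tref)\leq H(O_n|\eta_0)+C(1+A^2)\leq(h_0+\gamma)nT+C(1+A^2).
\]
Monotonicity in $t$ proves Eq.~\eqref{eq:upper} and completes Theorem~1.

For Theorem~2, take $a>0$. Equation~\eqref{eq:quant} below supplies a description $O_0$ of accuracy $\varepsilon_0$ whose entropy is bounded in $V$. After $n\leq1+\ln V/(2aT)$ refinements, the accuracy is at most $AV^{-1/2}$. By stationarity and Eq.~\eqref{eq:suff},
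\[
I^{(V)}(\tref)\leq H(O_n)+C(1+A^2)\leq\frac{h_a+\gamma}{2a}\ln V+O(1).
\]
Letting $\gamma\to0$ and optimizing over $a$ proves Eq.~\eqref{eq:amount}. Theorem~3 is proved in the last section of the End Matter.

{\it Concluding remarks.---}
The two-time law of the complete configuration of these lattice gases determines the mean sum of the positive exponents of their macroscopic equation. If $\mu$ is carried by a hyperbolic attractor, it determines the KS entropy.

Several questions remain. Theorem~1 identifies a time-averaged rate, and does not establish a limit for $\Delta I^{(V)}(t)$ or its derivative at fixed $t$. Theorem~2 is only an upper bound. In Theorem~3, concentration of $\mu$ on the attractor is an assumption. Finally, the proofs use independent diffusion, bounded reaction rates, and exchange of every species with reservoirs. Exclusion, uncapped mass-action rates, and conserved quantities require further arguments.

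\clearpage
\begin{center}{\large\bfseries End Matter}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\renewcommand{\theHequation}{E\arabic{equation}}

\section{Construction of the process and derivation of Eq.~\eqref{eq:conc}}

Give each molecule an independent random-walk path, exponential lifetime, and uniform label. Its path is defined even after the molecule has been removed. Inflow is a Poisson process at each site. Each site also has a Poisson clock of rate $K=1+\sum_r\sup c_r$.

A ring of this clock carries a uniform mark and a reserve of $\max_r|\nu_r|$ molecules of each species. The mark selects reaction $r$ with probability $c_r(\eta(x))/K$, and otherwise no reaction. The change $\nu_r$ is made by removing molecules with the lowest labels and releasing molecules from the reserve. This constructs the process. A molecule is \emph{touched} during an interval if its path meets a ring in that interval. For a path independent of the clocks, this has probability at most $K$ times the length of the interval.

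In the basic coupling, the copies share the clocks with their marks and reserves, the inflow, and the molecules of $\eta\wedge\eta'$. The other $m=|\eta'-\eta|$ molecules are \emph{seeds}. They are positive if they belong to $\eta'$ and negative otherwise. A molecule is \emph{discrepant} if it is present in exactly one copy. Let $G_t$ count the molecules other than seeds that have become discrepant by time $t$.

A ring creates discrepant molecules only at a site that already contains one, and it creates at most $b=2\max_r|\nu_r|$. Hence $m+G_t$ is dominated by the branching process that jumps from $j$ to $j+b$ at rate $Kj$. Its moments give
\begin{equation}
\E(m+G_t)^p\leq e^{C_pt}m^p,\qquad \E G_u\leq Cum,\qquad \E G_u^2\leq Cum^2\quad(u\leq1).
\label{eq:damage}
\end{equation}
These bounds allow any joint law of the seeds' paths and lifetimes that is independent of the shared randomness. They also allow seeds introduced at prescribed later times.

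The configuration $\eta_t$ is a function of $|\eta|+V$ independent variables: one for each initial molecule, and one for all inflow and rings at each site. Resampling the first kind creates two seeds. Resampling the second kind creates a bounded number of discrepant molecules at each event of the two versions. Conditioning on these versions and using Eq.~\eqref{eq:damage}, we find that either resampling changes $\eta_t$ by at most $C_pe^{C_pt}$ in $L^p(H^{-d})$. The same bound holds for the differences $d_i$ of the associated Doob martingale. Burkholder's inequality in Hilbert space~\cite{Burkholder} gives $\|\sum_id_i\|_{L^p}^2\leq C_p\sum_i\|d_i\|_{L^p}^2$, which proves Eq.~\eqref{eq:conc}.

We record two further tools. Let $p_u$ be the random-walk kernel, acting on each species separately. Its eigenvalue on the Fourier mode $q\in\mathbb Z^d\cap(-L/2,L/2]^d$ is at most $e^{-16D_iu|q|^2}$. Fourier expansion and the Cauchy--Schwarz inequality give
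\begin{equation}
p_u(x,y)\leq Cu^{-d/2}/V,\qquad |p_u\xi|\leq Cu^{-(d+1)/2}\|\xi\|\qquad(0<u\leq1).
\label{eq:heat}
\end{equation}
The same expansion shows that $Vp_u$ converges to the continuum heat kernel, uniformly for $u$ bounded away from zero.

To \emph{Poissonize} a seed, take independent copies of its path and lifetime, with the seed as the first copy. Keep the first $n$ copies, where $n$ is an independent Poisson variable of mean one. They form a Poisson process that differs from the seed in $|n-1|$ molecules. For $m$ independently Poissonized seeds, the total difference $B$ satisfies
\begin{equation}
\E B=2m/e,\qquad \|B\|_{L^2}\leq2m/e+\sqrt m.
\label{eq:pois}
\end{equation}
The inequality $2/e<3/4$ supplies the contraction in the next two sections.

\section{Derivation of Eq.~\eqref{eq:harnack}}

We modify one copy over successive short intervals and add the entropy costs. This scheme is coupling by change of measure~\cite{ATW}, in the discrete form called shifted composition~\cite{AC}. The part specific to the lattice gas is the following step. For small $\delta$, there is a pair $(\zeta,\eta'_\delta)$, with $\eta'_\delta$ of law $P_\delta\eta'$, such that $\tilde m=|\zeta-\eta'_\delta|$ satisfies
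\begin{equation}
\KL(\mathrm{law}\,\zeta\,\|\,P_\delta\eta)\leq C\delta^{-d/2-2}\frac{m^2}{V},\qquad
\E\tilde m\leq\theta m,\qquad \E\tilde m^2\leq\theta m^2+Cm.
\label{eq:step}
\end{equation}

Condition on the times and sites of all rings in $[0,\delta]$. Call an inflow molecule a \emph{spectator} if it is untouched and alive at time $\delta$. Spectators affect no other molecule. By Poisson thinning, their final occupation numbers form a Poisson field that is conditionally independent of the rest of the configuration. Suppressing the species index, its mean is
\[
\beta(y)=k^+\int_0^\delta e^{-k^-v}g_v(y)\,dv\geq C^{-1}\delta\,g_{\delta/2}(y).
\]
Here $g_v(y)$ is the probability that a walk run backward from $(\delta,y)$ avoids the rings for time $v$. We have used the symmetry of the walk and the monotonicity of $g_v$ in $v$.

Poissonize the positive and negative seeds. The untouched surviving copies form Poisson fields $Z^\pm$ with conditional means $q^\pm(y)$. Ignoring the rings before time $\delta/2$ and using Eq.~\eqref{eq:heat}, we obtain
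\begin{equation}
q^\pm(y)\leq C\delta^{-d/2}\frac mV g_{\delta/2}(y)\leq\kappa\beta(y),\qquad \kappa=C\delta^{-d/2-1}\frac mV.
\label{eq:ratio}
\end{equation}
This holds for every realization of the rings. Also $|q^+|+|q^-|\leq m$.

Suppose first that $\kappa\leq1$. Let $Z^0$ be a conditionally independent Poisson field with mean $\beta-q^-$. Run the basic coupling, and replace the spectators by $Z^0+Z^-$ in the copy from $\eta'$ and by $Z^0+Z^+$ in the copy from $\eta$. Call the results $\eta'_\delta$ and $\zeta$. The first has the correct law, because $Z^-$ is built from seeds absent from that copy. For the same reason, the only change in the law of the second is that its spectators have mean $\beta+q^+-q^-$. Since $\KL(\mathrm{Poi}(\beta')\|\mathrm{Poi}(\beta))\leq(\beta'-\beta)^2/\beta$, the cost is at most
\[
\E\sum_y\frac{(q^+(y)-q^-(y))^2}{\beta(y)}\leq\kappa m.
\]

If $\kappa>1$, give $Z^0$ mean $\beta$, and use the spectators $Z^0$ for $\eta'_\delta$ and $Z^0+Z^+$ for $\zeta$. In addition, condition each negative seed to have lifetime less than $\delta$. The cost is at most $\kappa m+m\ln(C/\delta)\leq C\kappa m/\delta$.

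In both cases, $\tilde m\leq B+U+G_\delta$, where $U$ counts the touched seeds. Minkowski's inequality gives $\|U\|_{L^2}\leq m\sqrt{K\delta}$. For small $\delta$, Eqs.~\eqref{eq:damage} and \eqref{eq:pois} imply $\E\tilde m\leq3m/4$ and $\|\tilde m\|_{L^2}\leq3m/4+\sqrt m$. This proves Eq.~\eqref{eq:step}.

Iterate with intervals $\delta_1,\delta_2,\ldots$. This produces pairs $(\zeta_j,\eta'_{t_j})$ at times $t_j=\delta_1+\cdots+\delta_j$, with distances $m_j$. Equation~\eqref{eq:step} gives $\E m_j^2\leq C(1+j)\theta^jm^2$. The law of $\zeta_j$ given $\zeta_{j-1}$ is a mixture of laws to which Eq.~\eqref{eq:step} applies. The chain rule and convexity therefore yield
\[
\KL(\mathrm{law}\,\zeta_n\,\|\,P_{t_n}\eta)\leq\frac CV\sum_{j=1}^n\delta_j^{-d/2-2}\E m_{j-1}^2\leq C\frac{m^2}{V}.
\]
As $n\to\infty$, we have $t_n\to u_0$ and $\Prob(\zeta_n\neq\eta'_{t_n})\to0$. Lower semicontinuity proves Eq.~\eqref{eq:harnack} at $t=u_0$. Data processing extends it to later times.

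\section{Derivation of Eq.~\eqref{eq:couple}}

Consider again one interval of length $\delta$. The path endpoints of the Poissonized positive and negative seeds form Poisson fields with means $p_\delta(\eta'-\eta)^\pm$. These fields can be coupled so that their distance is a Poisson variable with mean $z=|p_\delta(\eta'-\eta)|$. Lift this to a coupling of the two families of seed paths, and share all other randomness as in the basic coupling. Each copy has its correct law.

The final distance $\tilde m$ is at most the distance between the seed endpoints, plus the number of seeds that are touched or die, plus $G_\delta$. For small $\delta$, it follows that
\[
\|\tilde m\|_{L^2}\leq\tfrac34m+2\sqrt m+z+\sqrt z
\leq\theta m+C\delta^{-(d+1)/2}\|\eta'-\eta\|+C.
\]

Run the copies independently until time $u_n$. Then apply this step on $[u_j,u_{j-1}]$ for $j=n,\ldots,1$. Writing $m_j$ for the distance at time $u_j$, we get
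\[
\|m_0\|_{L^2}\leq\theta^n\|m_n\|_{L^2}
+C\sum_{j=1}^n\theta^jj^{d+1}\Bigl[1+\bigl(\E\|\eta_{u_j}-\eta'_{u_j}\|^2\bigr)^{1/2}\Bigr].
\]
By Eq.~\eqref{eq:mass}, the first term is at most one for large $n$. Equation~\eqref{eq:conc}, applied to each marginal, bounds the bracket by $V\|\Psi_j(\eta)-\Psi_j(\eta')\|+C(V+|\eta|+|\eta'|)^{1/2}$. Since $\theta^jj^{d+1}\leq C\theta^{j/2}$, Eq.~\eqref{eq:couple} follows. We fix $\delta_*$ small enough for this section and the preceding one.

\section{Derivation of Eq.~\eqref{eq:hydro}}

Start from $\eta$, and let $u\in[\delta^2,\delta]$ with $\delta<1$. Let $n(x)$ count, by species, the initial molecules whose paths are at $x$ at time $u$. A sum of independent Bernoulli variables is within the sum of their squared means, in total variation, of the Poisson law with the same mean~\cite{LeCam}. Thus $n(x)$ is within $C\delta^{-d}|p_u\eta(x)|/V$ of the Poisson law with mean $p_u\eta(x)$.

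We have $\eta_u(x)=n(x)$ unless a counted molecule has died or been touched, or the path of an inflow or reserve molecule is at $x$. The expected number of such molecules is at most $C\delta(1+|p_u\eta(x)|)$. Hence
\begin{equation}
|\E_\eta c(\eta_u(x))-f(p_u\eta(x))|\leq C(\delta+\delta^{-d}/V)(1+|p_u\eta(x)|).
\label{eq:local}
\end{equation}

Let $\varphi$ be smooth, and let $\Delta_L$ be the lattice Laplacian. The drift of $\langle\eta_t/V,\varphi\rangle$ is
\[
\langle\eta_t/V,(D\Delta_L-k^-)\varphi\rangle+\langle F_t,\varphi\rangle,\qquad
F_t=V^{-1}\sum_x[k^++c(\eta_t(x))]\delta_x.
\]
Its martingale part has variance $O(1/V)$. Together with Eq.~\eqref{eq:mass}, this gives tightness by Aldous' criterion~\cite{KL}, both for convergent initial data and for the stationary process indexed by $t\in\mathbb R$. Every limit solves $\partial_t\rho=(D\Delta-k^-)\rho+F$ with $\|F\|_\infty\leq C$. Duhamel's formula shows that $\rho$ is a continuous function after the initial time. In the stationary case, we send the initial time to $-\infty$ and use $k^->0$ to see that $\rho$ is uniformly bounded.

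To identify $F$, divide $[0,t]$ into intervals of length $\delta$. The integral of $\langle F_v,\varphi\rangle$ over one interval is $O(\delta)$. Replacing each integral by its conditional mean at the start of the interval changes the sum by $O(\sqrt\delta)$ in $L^2$, by orthogonality. Equation~\eqref{eq:local} then gives
\[
\int_0^t\langle F_v,\varphi\rangle dv
=\sum_j\int_{\delta^2}^{\delta}\frac1V\sum_x[k^++f(p_u\eta_{j\delta}(x))]\cdot\varphi(x)\,du+O(\sqrt\delta)+o(1)
\]
in $L^1$. Letting $L\to\infty$ replaces $p_u\eta_{j\delta}$ by $e^{uD\Delta}\rho_{j\delta}$. Letting $\delta\to0$ gives $F=k^++f(\rho)$, by dominated convergence. The solution is unique because $f$ is Lipschitz. With Eq.~\eqref{eq:mass}, this proves Eq.~\eqref{eq:hydro}. In the stationary case, the limit is a stationary process of bounded solutions defined for all times. Its marginal is therefore an invariant measure on $\cA$.

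\section{Derivation of Eq.~\eqref{eq:response}}

Put $\xi_v=\eta'_v-\eta_v$ and $m=|\xi_0|$. The error in Eq.~\eqref{eq:response} is always at most $C_tm$, even in the norm $\|\cdot\|_+$. By compactness of $\cA$, it suffices to prove that it is $o(m)$ when $\eta/V\to\rho\in\cA$, $m\to\infty$, and $m/V\to0$. The Fourier modes with $|q|>Q$ contribute at most $C_tm/Q$. It therefore suffices to test against one smooth function.

Let $\rho_v=\Phi_v\rho$. Let $\varphi_v$ solve the backward adjoint of the linearized equation, with that function as its value at time $t$. Then $\langle\xi_t-M_t(\rho)\xi_0,\varphi_t\rangle=\langle\xi_t,\varphi_t\rangle-\langle\xi_0,\varphi_0\rangle$. Up to an error of mean size $O(m/L^2)$, this is a martingale plus $\int_0^tW_v\,dv$, where
\[
W_v=\sum_x\Bigl[c(\eta'_v(x))-c(\eta_v(x))-\sum_i\partial_if(\rho_v(x))\,\xi_{v,i}(x)\Bigr]\cdot\varphi_v(x).
\]
Let $m_v$ be the number of discrepant molecules. Only their moves, their deaths, and rings at their sites change $\xi_v$. By Eq.~\eqref{eq:damage}, the martingale has variance $O(m)$. Moreover, $|W_v|\leq Cm_v$. We again divide time into intervals of length $\delta$ and replace each integral by its conditional mean. This costs $O(\sqrt\delta\,m)$.

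Fix the start $v$ of an interval, and let $\zeta$ be the configuration of the common molecules at that time. By Eqs.~\eqref{eq:hydro} and \eqref{eq:damage}, we have $\|\zeta/V-\rho_v\|+m_v/V=o(1)$ outside an event of probability $o(1)$. The exceptional event contributes $o(m)$, by the Cauchy--Schwarz inequality. On its complement,
\[
p_u\zeta(x)=\rho_{v+u}(x)+O(\delta)+o(1)
\]
uniformly in $x$ and $u\in[\delta^2,\delta]$. Let $n(x)$ count the paths of the molecules of $\zeta$ that are at $x$ at time $v+u$.

Consider a molecule of species $i$ that is discrepant at time $v$. Let $X$ be the position of its path at time $v+u$. Call it \emph{regular} if it and the molecules counted in $n(X)$ are alive and untouched, and no other path of an initially discrepant, inflow, or reserve molecule is at $X$. Here only the interval $[v,v+u]$ is considered. The conditional probability of irregularity is at most $C\delta+C\delta^{-d}m_v/V=C\delta+o(1)$.

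The site of a regular molecule contributes to $W_{v+u}$ the amount
\[
\pm\bigl[c(n(X)+e_i)-c(n(X))-\partial_if(\rho_{v+u}(X))\bigr]\cdot\varphi_{v+u}(X).
\]
The field $n$ is conditionally independent of $X$. By the Poisson approximation and the formula for $\partial_if$, this bounded expression has conditional mean $O(\delta)+o(1)$. All other contributions are bounded by $C$ times the number of irregular or newly discrepant molecules. Consequently, the conditional mean of $W_{v+u}$ has modulus at most $(C\delta+o(1))m_v$.

The times $u<\delta^2$ contribute $O(\delta m)$ in total. The full error is thus at most $C\sqrt\delta\,m+o(m)$. Since $\delta$ is arbitrarily small, Eq.~\eqref{eq:response} follows.

\section{Derivation of Eq.~\eqref{eq:refine}}

Introduce the stronger norm $\|\psi\|_{**}=\sum_j\theta^{j/4}\|\psi_j\|_+$. Its ball of radius $n\geq1$ is covered by $\exp(Cn^{d+1})$ unit balls of $\|\cdot\|_*$. To see this, discard the indices $j>C\ln(2n)$ and the Fourier modes $|q|>Cn$, and compare volumes in the remaining $O(n^d\ln(2n))$ dimensions.

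Define a quantizer $Q_r$ as follows. If $\|\psi\|_*\leq r$, it returns zero. Otherwise, it records $n=\lceil\|\psi\|_{**}/r\rceil$ and a ball containing $\psi/r$ from the corresponding cover. It determines $\psi$ to within $r$, and for any random $\psi$,
\begin{equation}
H(Q_r\psi)\leq\ln2+C\,\E\bigl[(\|\psi\|_{**}/r)^{d+1};\ \|\psi\|_*>r\bigr].
\label{eq:quant}
\end{equation}
Since $\|\Psi(\eta)\|_{**}\leq C(1+|\eta|/V)$, the variable $Q_{\varepsilon/2}\Psi(\eta_0)$ is a description of accuracy $\varepsilon$ with entropy at most $C_\varepsilon$.

We next linearize the mean evolution of $\Psi$. For $T\geq3$, put $\tau=T-u_0$, $\Psi^T(\eta)=\E_\eta\Psi(\eta_T)$, and $\mathbf M(\rho)z=(M_{\tau+u_j}(\rho)z)_{j\geq0}$. For $\rho\in\cA$, define a remainder $R$ by
\begin{equation}
\Psi^T(\eta)-\Psi^T(\eta')=\mathbf M(\rho)[\Psi_0(\eta)-\Psi_0(\eta')]+R.
\label{eq:block}
\end{equation}
With $\ell=\ell(\eta,\eta')$, we claim that
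\begin{equation}
\|R\|_{**}\leq C_T\ell\ \text{ always},\qquad
\|R\|_*=o(\ell)\ \text{ as }\ \ell+\|\Psi_0(\eta)-\rho\|\to0.
\label{eq:remainder}
\end{equation}

Use the coupling of Eq.~\eqref{eq:couple} until $u_0$, and the basic coupling afterward. With $\xi_t=\eta_t-\eta'_t$, we have $VR_j=\E[\xi_{T+u_j}-M_{\tau+u_j}(\rho)\xi_{u_0}]$ and $\E|\xi_{u_0}|^2\leq CV^2\ell^2$. This gives the first bound. In the second limit, Eqs.~\eqref{eq:conc} and \eqref{eq:couple} show that the hypotheses of Eq.~\eqref{eq:response} hold at time $u_0$ with probability tending to one. The complement contributes $o(V\ell)$, by the Cauchy--Schwarz inequality. The additive constant in Eq.~\eqref{eq:response} is negligible, because $\ell\geq V^{-1/2}$ forces $V\ell\to\infty$. Thus $\|R_j\|=o(\ell)$ for each $j$. Dominated convergence proves the claim.

Now let $O$ be a description of accuracy $\varepsilon\geq AV^{-1/2}$. By stationarity, we may take its time to be zero. Let $\rho=\rho(O)$ be a nearest point of $\cA$ to $\Psi_0(\eta^*)$. Equation~\eqref{eq:block} gives
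\[
\Psi(\eta_T)=\Psi^T(\eta^*)+\mathbf M(\rho)z+R+Y,\qquad
z=\Psi_0(\eta_0)-\Psi_0(\eta^*),\qquad Y=\Psi(\eta_T)-\Psi^T(\eta_0).
\]
The first term is determined by $O$, and $\|z\|\leq\varepsilon$. We form $O'$ by recording $O$ and each of the other three terms to within $r=e^{-aT}\varepsilon/6$. It has the required accuracy.

For $Y$, Jensen's inequality and Eq.~\eqref{eq:conc} give $\E\|Y\|_{**}^{d+1}\leq C_TV^{-(d+1)/2}$. Hence $H(Q_rY)\leq1$ if $A$ is large enough, depending on $T$.

For $R$, note that the law of $\Psi_0(\eta_0)$ converges to $\mu$, by Eq.~\eqref{eq:conc} and stationarity. Also
\[
\|\Psi_0(\eta_0)-\rho\|\leq2\varepsilon+\mathrm{dist}(\Psi_0(\eta_0),\cA),\qquad
\ell(\eta_0,\eta^*)\leq3\varepsilon(1+|\eta_0|/V)^{1/2}.
\]
As $V\to\infty$ and $\varepsilon\to0$, the law of $\rho$ therefore converges to $\mu$. By Eq.~\eqref{eq:remainder}, $\Prob(\|R\|_*>r)\to0$, while all moments of $\|R\|_{**}/r$ stay bounded. These statements are uniform in $O$. Thus $H(Q_rR)\leq1$ for small $\varepsilon_0$ and large $V$.

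Finally, $\mathbf M(\rho)z$ is the image of $M_\tau(\rho)z$ under a map whose norm is bounded independently of $T$. It suffices to record $M_\tau(\rho)z$ to within $r/C$. An ellipsoid with semiaxes $s_i$ is covered by $\exp\sum_i\ln^+(6s_i)$ unit balls, as one sees by discarding the axes $s_i\leq1/2$ and comparing volumes. Given $O$, this record therefore has entropy at most
\[
\sum_i\ln^+\bigl(Ce^{aT}\sigma_i(M_\tau(\rho))\bigr)\leq S_a(\tau-1,\rho)+C_a.
\]
Here we split off the last unit of time and used submultiplicativity and smoothing, so $C_a$ is independent of $T$.

For small $\varepsilon_0$ and large $V$, we obtain $H(O'|O)\leq\int S_a(\tau-1,\rho)\,d\mu+C_a+3$. Choose $T$ by Eq.~\eqref{eq:sub} so that this is at most $(h_a+\gamma)T$. Then choose $A$, $\varepsilon_0$, and the threshold on $V$. This proves Eq.~\eqref{eq:refine}.

\section{Derivation of Eq.~\eqref{eq:pesin}}

We first recover $\hKS\leq h_0$. Apply Eq.~\eqref{eq:refine} with $a=0$ and a fixed $\varepsilon\leq\varepsilon_0$, so that $H(O_n)\leq C_\varepsilon+(h_0+\gamma)nT$. Take a finite partition of $\cM$ with $\mu$-null boundaries. For $j\leq n$, $O_n$ determines the cell of $\Psi_0(\eta_{jT})$, unless that point is within $\varepsilon$ of another cell. As $V\to\infty$, these points converge jointly in law to a $\mu$-distributed orbit of $\Phi_T$. By Fano's inequality, the entropy rate of the partition under $\Phi_T$ is at most $(h_0+\gamma)T$ plus a term that vanishes with $\varepsilon$. Such partitions compute the KS entropy, which proves the inequality.

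Assume now that $\mu(\Gamma)=1$. We show that a coarse observation lasting a time of order $\ln V$ reveals the unstable fluctuations at early times. Put $\kappa=2C_0$, and take $T\geq3$ so large that $C_0^{-1}e^{\chi T}\geq2\kappa$. Let $\cN$ be the closed $\varepsilon$-neighborhood of $\Gamma$ in $\cM$, where $\varepsilon$ will be small depending on $T$. Choose a finite partition with $\mu$-null boundaries whose cells meeting $\cN$ have diameter at most $\varepsilon$. Let $\alpha_n$ be the cell of $\eta_{nT}/V$. Put $n_*=\lceil\ln V\rceil$ and $\alpha=(\alpha_1,\ldots,\alpha_{n_*})$.

Start from deterministic states with $\eta_0/V\to\rho\in\Gamma$, and fix $A\geq1$. Call a path \emph{good} if, for all $n\leq n_*$,
\[
\eta_{nT}/V\in\cN,\qquad
\|\Psi(\eta_{(n+1)T})-\Psi^T(\eta_{nT})\|_*\leq\min(A\kappa^nV^{-1/2},V^{-1/4}).
\]
By Eq.~\eqref{eq:conc} and Chebyshev's inequality, the second condition fails with probability at most $C_TA^{-2}+o(1)$.

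For the first condition, choose a multiple $T_1$ of $T$ such that $\Phi_{T_1}\cN$ lies within $\varepsilon/3$ of $\Gamma$. By Eq.~\eqref{eq:hydro} and compactness, $\E_\eta\eta_{T_1}/V$ lies within $\varepsilon/2$ of $\Gamma$ for all $\eta/V\in\cN$ and large $V$. Equation~\eqref{eq:conc} bounds the probability of leaving $\cN$ in one step of length $T_1$ by $O(1/V)$. The first $T_1/T$ sampled states lie in $\cN$ with probability tending to one. A union bound gives
\begin{equation}
\Prob(\text{path is not good})\leq C_TA^{-2}+o(1).
\label{eq:bad}
\end{equation}

Consider any two good paths with the same initial state and the same $\alpha$. Set $\psi^{(n)}=\Psi(\eta_{nT})-\Psi(\eta'_{nT})$, and let $\rho_n$ be a nearest point of $\Gamma$ to $\Psi_0(\eta_{nT})$. By Eq.~\eqref{eq:hydro} and compactness, the quantities
\[
\ell(\eta_{nT},\eta'_{nT}),\qquad\|\Psi_0(\eta_{nT})-\rho_n\|,\qquad\|\rho_{n+1}-\Phi_T\rho_n\|
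\]
are uniformly as small as we wish when $\varepsilon$ is small and $V$ is large. Given $\gamma\in(0,1)$, we can therefore arrange that $\|\Pi(\rho_{n+1})-\Pi(\Phi_T\rho_n)\|\leq\gamma$ and, by Eq.~\eqref{eq:remainder}, that
\[
\|\psi^{(n+1)}-\mathbf M(\rho_n)\psi_0^{(n)}\|_*\leq r_n\equiv\gamma y_n+CA\kappa^nV^{-1/2},\qquad y_n=\|\psi^{(n)}\|_*.
\]
The zeroth component of $\mathbf M$ is $M_T$. Let $x_n=\|\Pi(\rho_n)\psi^{(n)}_0\|$ and $s_n=\|(1-\Pi(\rho_n))\psi^{(n)}_0\|$. Equation~\eqref{eq:hyp} gives, for $n<n_*$,
\[
x_{n+1}\geq2\kappa x_n-C_Tr_n,\qquad
s_{n+1}\leq\tfrac\kappa2s_n+C_Tr_n,\qquad
y_{n+1}\leq C_T(x_n+s_n)+r_n.
\]

Write $\bar x=\max_{n\leq n_*}\kappa^{-n}x_n$, and similarly for the other sequences. Since $x_{n_*}\leq C$, the first inequality gives $\bar x\leq C\kappa^{-n_*}+C_T\bar r$. Since $\psi^{(0)}=0$, the second gives $\bar s\leq C_T\bar r$. As $\kappa^{-n_*}\leq V^{-1/2}$, the third gives $\bar y\leq C_T(\gamma\bar y+AV^{-1/2})$. We choose $\gamma$, and hence $\varepsilon$, so that $C_T\gamma\leq1/2$. Then
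\begin{equation}
\|\Psi(\eta_{nT})-\Psi(\eta'_{nT})\|_*\leq C_TA\kappa^nV^{-1/2}.
\label{eq:shadow}
\end{equation}

Fix $n\geq1$, put $t=nT+u_0$, and take the function $J$ of Eq.~\eqref{eq:J}. Let $J_0=J(V\Psi_0(\eta_{nT}))$. By Eq.~\eqref{eq:conc}, $J(\eta_t)-J_0$ has bounded second moment. Hence $H(J_0)\geq S_0(t,\rho)-C-o(1)$.

On good paths, Eq.~\eqref{eq:shadow} leaves at most $(C_TA\kappa^n)^{p_0}$ values of $J_0$ for each $\alpha$. The variance of $J_0$ is at most $Ce^{Ct}$. Its entropy conditioned on an event of probability $P$ is therefore at most $Ct+p_0\ln(1/P)$. Using Eq.~\eqref{eq:bad}, we obtain
\[
H(J_0|\alpha)\leq C+p_0\ln(C_TA\kappa^n)+C_TA^{-2}t+o(1).
\]
Now $I(\eta_{nT};\alpha)\geq H(J_0)-H(J_0|\alpha)$. Averaging over the stationary $\eta_0$ as in the main text gives
\begin{equation}
\liminf_{V\to\infty}I(\eta_{nT};\alpha\mid\eta_0)\geq h_0t-C-p_0\ln(C_TA\kappa^n)-C_TA^{-2}t.
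\label{eq:reveal}
\end{equation}

To bound the same quantity from above, let $K_j=H(\alpha_1,\ldots,\alpha_j|\eta_0)$. Stationarity and the Markov property give $H(\alpha|\eta_0,\eta_{nT})\geq K_{n_*-n}$. Conditioning reduces entropy, so for any $l\leq n_*-n$,
\[
I(\eta_{nT};\alpha\mid\eta_0)\leq K_{n_*}-K_{n_*-n}\leq nH(\alpha_{l+1}\mid\alpha_1,\ldots,\alpha_l).
\]
Let $V\to\infty$ and then $l\to\infty$. The left side of Eq.~\eqref{eq:reveal} is thus at most $nT\hKS$. Dividing by $nT$ and letting $n\to\infty$ gives
\[
\hKS\geq h_0-\frac{p_0\ln\kappa}{T}-\frac{C_T}{A^2}.
\]
Taking $A\to\infty$ and then $T\to\infty$ proves Eq.~\eqref{eq:pesin} and completes Theorem~3.

\end{document}
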